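# A Short Proof of the Proper Decomposition of Focal Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Focal loss is not proper, yet classifiers trained with it are often well calibrated. Komisarenko and Kull explained this by decomposing it into a bijection of the probability simplex, the focal calibration map, followed by a proper loss. We give a short proof of their theorem for every number of classes and every $\gamma>0$, with strict properness on the closed simplex. A power series shows that the map is injective, and one transfer of probability between two classes shows that it sends every risk minimizer to the ground truth. Nothing else is needed. We also revisit the two properties they attach to the map. The temperature scaling bounds hold once a misprint is corrected, and we sharpen one of them. The claim that the map always raises confidence is false as stated, and we determine exactly when it holds.

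## 1 Introduction

A probabilistic classifier is useful for decision-making only if its confidence can be trusted. Proper losses such as cross-entropy reward truthful probabilities. Even so, neural networks trained with them are commonly overconfident on new data, and are then corrected by temperature scaling [5].

Focal loss [8] does not reward truthful probabilities. Komisarenko and Kull [6] showed that this is only a matter of parametrization: focal loss is a proper loss evaluated after a fixed invertible map. In the language of [9, 11], it is a proper composite loss. This decomposition is their main theorem (Proposition 4 of [6], with the binary case as Proposition 2).

We ask how little is needed to prove it. Our propositions are numbered to match those of [6], and the contributions are as follows.

- We prove the decomposition without second derivatives, Lagrange multipliers, tangent bounds or a construction of the inverse map. The entire argument consists of the proofs of Propositions 1 and 4.
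- We give a short proof of the binary temperature scaling bounds, with a better constant.
- We replace the unconditional confidence-raising claim by a necessary and sufficient condition. The same argument proves a conjecture of Shah, Cardone and Dytso [10] on three-class problems.

## 2 Focal loss

Fix $n\ge2$ and $\gamma>0$, and let $\Delta^n=\{q\in[0,1]^n:\sum_k q_k=1\}$. The focal loss of a prediction $q\in\Delta^n$ on an instance of class $y$ is $L(q,y)=\ell(q_y)$, where

$$\ell(t)=-(1-t)^\gamma\log t,\qquad \ell(0)=\infty .$$

For a ground truth $p\in\Delta^n$, the conditional risk is

$$R(p,q)=\sum_{k:\,p_k>0}p_k\,L(q,k).$$

A loss is *strictly proper* if, for every $p$, its conditional risk is minimized at $q=p$ and nowhere else.

Charoenphakdee et al. [3, Theorem 11] found, by a Lagrangian argument, the formula that recovers $p$ from a minimizer of the focal risk. Komisarenko and Kull [6] used the same formula as the first factor of their decomposition. Bao and Charoenphakdee [1] gave a general sufficient condition, calmness, for a loss to have such a representation. The shortest treatment we know from which the decomposition can be read off is that of Shah et al. [10, Theorem 1 and Remark 2], who construct the minimizer by inverting $\ell'$. Section 5 compares the direct proofs with ours.

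Both [6] and [10] begin by determining the sign of $\ell''$. This can be avoided by expanding the loss in powers of $1-t$, an expansion used for loss design by Leng et al. [7].

**Proposition 1.** *Let $h(0)=0$ and $h(t)=-1/\ell'(t)$ for $0<t<1$. Then $h$ is strictly increasing on $[0,1)$.*

*Proof.* For $0<t<1$, the series of $1/t$ and $-\log t$ give

$$-\ell'(t)=(1-t)^\gamma\Bigl(\frac1t-\frac{\gamma\log t}{1-t}\Bigr)=\sum_{k\ge1}\Bigl(1+\frac\gamma k\Bigr)(1-t)^{\gamma+k-1}.\tag{1}$$

Every term is positive and strictly decreasing in $t$. ∎

In particular $\ell'$ is increasing, which is the convexity statement of [6].

## 3 Proper decomposition of the focal loss

### 3.1 Motivation

A prediction divides one unit of probability among the classes. Giving class $k$ slightly more reduces the risk at the rate $p_k/h(q_k)$. If two classes have different rates, a transfer between them improves the prediction. An optimal prediction should therefore make $h(q_k)$ proportional to $p_k$. This is the classical equal-marginal-return principle of resource allocation, often called Gibbs' lemma [4].

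It leads to the *focal calibration map* of [3, 6]:

$$\hat p_j(q)=\frac{h(q_j)}{Z(q)},\qquad Z(q)=\sum_{k=1}^n h(q_k),\tag{2}$$

with $\hat p(q)=q$ when $q$ is a vertex of $\Delta^n$. For $q$ with positive coordinates, (1) shows that this is the formula of [6]:

$$\hat p_j(q)=\frac{\Bigl[(1-q_j)^\gamma\bigl(\frac{\gamma\log q_j}{1-q_j}-\frac1{q_j}\bigr)\Bigr]^{-1}}{\sum_{k=1}^n\Bigl[(1-q_k)^\gamma\bigl(\frac{\gamma\log q_k}{1-q_k}-\frac1{q_k}\bigr)\Bigr]^{-1}}.$$

On the boundary, (2) is the continuous extension of that formula, because $h(0^+)=0$ and $h(1^-)=\infty$. Note that $\hat p$ preserves supports: $\hat p_j(q)>0$ exactly when $q_j>0$.

### 3.2 The binary case

Identify a binary prediction with the probability $q$ of the positive class.

**Proposition 2.** *The map*

$$\hat p(q)=\frac{1}{1+\bigl(\frac{1-q}{q}\bigr)^{\gamma}\,\frac{(1-q)-\gamma q\log q}{q-\gamma(1-q)\log(1-q)}},\qquad \hat p(0)=0,\quad \hat p(1)=1,$$

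*is a bijection of $[0,1]$, and $L^*(r,y)=L(\hat p^{-1}(r),y)$ is strictly proper.*

*Proof.* By (1), the expression equals $h(q)/(h(q)+h(1-q))$. The claim is thus the case $n=2$ of Proposition 4 below. ∎

Let $\sigma(s)=1/(1+e^{-s})$. Temperature scaling sends a logit $s$ to $\sigma(s/T)$, and focal calibration sends it to $FC(s)=\hat p(\sigma(s))$.

**Proposition 3.** *Let $\kappa=\gamma+1-2\tanh\frac{\log(\gamma+1)}4$. For $s>0$,*

$$\sigma(\kappa s)<FC(s)<\sigma((\gamma+1)s).$$

*The inequalities are reversed for $s<0$ and become equalities at $s=0$.*

*Proof.* See Appendix A.1, which bounds the slope of $FC$ on the logit scale. ∎

Since $\tanh x<x$ for $x>0$, focal calibration lies between the temperature scaling maps with $1/T=\gamma+1-\frac12\log(\gamma+1)$ and $1/T=\gamma+1$. These are the temperatures named in Proposition 3 of [6]. The display printed there divides $s$ by $1/T$ where it should multiply. Shah et al. [10, Proposition 9] obtain the pair $1/T=\gamma$ and $1/T=\gamma+1$. Our lower constant is better than theirs exactly when $\gamma<8$.

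### 3.3 The multiclass case

We now prove the main theorem of [6]. The only earlier result we use is Proposition 1.

**Proposition 4.** *For all $n\ge2$ and $\gamma>0$, the map $\hat p$ is a bijection of $\Delta^n$, and the loss $L^*(r,y)=L(\hat p^{-1}(r),y)$ is strictly proper. Thus focal loss decomposes as $L(q,y)=L^*(\hat p(q),y)$.*

*Proof.* **Step 1: $\hat p$ is injective.** Let $\hat p(q)=\hat p(r)$. Then $q$ and $r$ have the same support, so they are equal if either is a vertex. Otherwise, say $Z(q)\ge Z(r)$. For every $k$, (2) gives $h(q_k)\ge h(r_k)$, and hence $q_k\ge r_k$. Both vectors sum to one, so $q=r$.

**Step 2: every minimizer $q$ of $R(p,\cdot)$ satisfies $\hat p(q)=p$.** If not, there are classes $i$ and $j$ with

$$p_i>\hat p_i(q),\qquad p_j<\hat p_j(q).$$

The risk at $q$ is finite, since it is finite at the uniform prediction, so $p_i>0$ forces $q_i>0$. Also $\hat p_j(q)>0$ forces $q_j>0$. Hence $q_i,q_j\in(0,1)$, and we may move probability from class $j$ to class $i$. The risk changes at the rate

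$$p_i\ell'(q_i)-p_j\ell'(q_j)=\frac1{Z(q)}\Bigl(\frac{p_j}{\hat p_j(q)}-\frac{p_i}{\hat p_i(q)}\Bigr)<0,$$

which contradicts minimality.

For every $p$, the continuous function $R(p,\cdot):\Delta^n\to[0,\infty]$ has a minimizer by compactness. Step 2 therefore shows that $\hat p$ is onto. With Step 1, it also shows that the only minimizer is $\hat p^{-1}(p)$. So the conditional risk $R(p,\hat p^{-1}(r))$ of $L^*$ is minimized exactly at $r=p$. ∎

Because $\hat p$ preserves supports, the proposition also holds on the open simplex, where softmax outputs lie.

## 4 Implications for confidence

### 4.1 When focal calibration raises confidence

Proposition 5 of [6] asserts that, for every $n$, $\gamma>0$ and $q$,

$$\hat p_j(q)\ge q_j\quad\text{whenever } q_j=\max_k q_k.\tag{3}$$

This is false in general, as already follows from [3, Theorem 8].

For an explicit example, put $\psi(t)=h(t)/t$ and $\psi(0)=1$. Away from the vertices,

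$$\hat p_j(q)=q_j\,\frac{\psi(q_j)}{Z(q)},\qquad Z(q)=\sum_k q_k\psi(q_k).\tag{4}$$

For $\gamma=1$ we have $1/\psi(t)=1-t-t\log t$, so $\psi$ is strictly decreasing on $(0,e^{-2})$, where $e^{-2}>0.135$. Take $n=10$ and $q=(0.127,0.097,\dots,0.097)$. Then $\psi(q_1)<Z(q)$, so $\hat p_1(q)<q_1$.

The argument in [6] fails where it asserts that $1/\ell'=-h$ is concave, since that would make $\psi$ nondecreasing. The correct statement is as follows.

**Proposition 5.** *Let $\gamma>0$.*

*(a) For $n\ge3$, property (3) holds for all $q\in\Delta^n$ if and only if*

$$1+\gamma\,\frac{\log(n-1)}{n-2}\le\Bigl(\frac{n-1}{n-2}\Bigr)^{\gamma}.\tag{5}$$

*(b) If (5) holds and $q$ is non-uniform with smallest coordinate $q_m>0$, then $\hat p_m(q)<q_m$.*

*(c) For every $n\ge2$, property (3) holds when $\max_kq_k\ge\frac12$.*

*Proof.* See Appendix A.2, which reduces (a) and (b) to the sign of one concave function at an endpoint. ∎

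Part (c) is due to [3, Corollary 9] and covers $n=2$. For $n=3$, condition (5) reads $1+\gamma\log2\le2^\gamma$ and always holds, which recovers [10, Proposition 12]. A sufficient condition for general $n$ appears in [10, Proposition 15]. To our knowledge, the exact condition is new. It shows that confidence is never lowered precisely when $n\le3$ for $\gamma=1$, and when $n\le4$ for $\gamma=2$.

### 4.2 The rarest of three classes

Shah et al. [10, Conjecture 1] conjectured that, for three classes and any $\gamma>0$, the focal risk minimizer strictly overestimates the smallest class probability. The uniform ground truth, which is its own minimizer, must be excluded.

To prove this, let $p\in\Delta^3$ be positive and non-uniform. By Proposition 4 the minimizer is $q=\hat p^{-1}(p)$, which is also positive and non-uniform. By Proposition 1, its coordinates are ordered like those of $p$. Since (5) holds for $n=3$, Proposition 5(b) gives $\min_kp_k<\min_kq_k$, as conjectured.

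## 5 Discussion and conclusions

The proof in [6] analyses $\ell''$, treats binary properness through the weight-function characterization of [2], and treats the multiclass case through a Lagrange system. For multiclass bijectivity it refers back to the binary argument, which is one-dimensional.

The proof in [10] has five stages:

1. Determine the sign of $\ell''$.
2. Construct $(\ell')^{-1}$ and find its limits.
3. Solve an equation for a normalizing constant.
4. Verify optimality by tangent bounds.
5. Deduce uniqueness from strict convexity on the support of $p$.

In our proof the first stage becomes the identity (1), and no candidate minimizer is constructed or verified. The statement of Step 2 is the recovery formula of [3], which is only a necessary condition for optimality. Combined with the coordinatewise comparison in Step 1 and compactness, it gives surjectivity, uniqueness and strict properness at once. Choosing $i$ and $j$ by comparing $p$ with $\hat p(q)$ puts both coordinates in $(0,1)$ automatically, so no boundary optimality conditions are needed.

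The more elaborate approaches have uses beyond this theorem: [10] covers countably many classes, and [1] treats a general family of losses. For the decomposition stated in [6], one series and one transfer suffice. Describing its first factor as confidence-raising is justified under the conditions of Proposition 5, but not unconditionally.

## A Supplementary Material

The decomposition does not depend on this appendix. Both proofs below use the following form of (1), valid for $0<t<1$:

$$h(t)=\frac{t}{(1-t)^\gamma\,(1+\gamma a(t))},\qquad a(t)=\frac{-t\log t}{1-t}=\int_0^1\frac{t\,du}{t+u(1-t)}.\tag{6}$$

We extend $a$ continuously by $a(0)=0$.

### A.1 Temperature scaling bounds (Proposition 3)

*Proof.* Put $A(s)=a(\sigma(s))$ and $G(s)=\log(1+\gamma A(s))$. By (6),

$$\log\frac{FC(s)}{1-FC(s)}=\log\frac{h(\sigma(s))}{h(\sigma(-s))}=(\gamma+1)s-\bigl(G(s)-G(-s)\bigr).$$

It therefore suffices to show that $0<G'<\tanh\frac{\log(\gamma+1)}4$ everywhere, and to integrate from $-s$ to $s$.

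The integral in (6) gives $A(s)=\int_0^1\sigma(s-\log u)\,du$. Since $\sigma'=\sigma(1-\sigma)$ and the integrand is not constant in $u$, Jensen's inequality yields

$$0<A'<A(1-A).$$

With $\beta=\sqrt{\gamma+1}$ we have

$$1+\gamma A-(1+\beta)^2A(1-A)=\bigl(1-(1+\beta)A\bigr)^2\ge0.$$

Consequently,

$$0<G'=\frac{\gamma A'}{1+\gamma A}<\frac{\gamma}{(1+\beta)^2}=\frac{\beta-1}{\beta+1}=\tanh\frac{\log(\gamma+1)}4.\qquad∎$$

### A.2 The exact condition for raising confidence (Proposition 5)

*Proof.* As in [3, 10], we study the shape of $1/\psi$. On $[0,1)$, let

$$F(t)=-\log\psi(t)=\gamma\log(1-t)+\log(1+\gamma a(t)).$$

This function is continuous, with $F(0)=0$.

**Step 1: $F$ is concave.** Differentiating (6) gives

$$a'(t)=\int_0^1\frac{u\,du}{(u+(1-u)t)^2},\qquad -a''(t)=\int_0^1\frac{2u(1-u)\,du}{(u+(1-u)t)^3}.$$

Both are positive and decreasing on $(0,1)$, and $a$ is positive and increasing. Hence

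$$-F''(t)=\frac{\gamma}{(1-t)^2}+B(t),\qquad B=\frac{-\gamma a''}{1+\gamma a}+\Bigl(\frac{\gamma a'}{1+\gamma a}\Bigr)^2,$$

where $B$ is positive and decreasing. Thus $F$ is concave and $\psi=e^{-F}$ is convex.

**Step 2: a concave comparison function.** For $n\ge3$ and $0\le v\le1/n$, put

$$x=x(v)=\frac{1-v}{n-1}\in\bigl[v,\tfrac12\bigr],\qquad D(v)=F(v)-F(x(v)).$$

For $0<v<1/n$, using $(n-1)(1-x)=n-2+v$, we get

$$-D''(v)=\Bigl[\frac{\gamma}{(1-v)^2}-\frac{\gamma}{(n-2+v)^2}\Bigr]+\Bigl[B(v)-\frac{B(x)}{(n-1)^2}\Bigr].$$

Both brackets are positive, so $D$ is strictly concave. Moreover $D(1/n)=0$ and $D(0)=-F\bigl(\frac1{n-1}\bigr)$. Condition (5) says exactly that $D(0)\ge0$.

**Step 3: necessity in (a).** If (5) fails, then $D(v)<0$ for some small $v>0$, that is, $\psi(v)>\psi(x)$. For $q=(x,\dots,x,v)$ this gives $Z(q)>\psi(x)$. By (4), the largest coordinates are strictly lowered. By continuity, the failure persists at nearby points with a unique largest coordinate.

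**Step 4: sufficiency in (a).** Assume (5). Then $D\ge0$ on $[0,1/n]$ and $D>0$ on $(0,1/n)$. For $v<1/n$ we have $v<x(v)$ and $F(v)\ge F(x(v))$, so the concave function $F$ is nonincreasing on $[x(v),1)$. Therefore

$$F(t)\le F(v)\quad\text{for }x(v)\le t<1,\text{ with strict inequality if }v>0.\tag{7}$$

The vertices and the uniform vector are fixed by $\hat p$. For any other $q$, let $v=\min_kq_k<1/n$ and $M=\max_kq_k\in[x(v),1)$. Concavity and (7) give

$$F(q_k)\ge\min\{F(v),F(M)\}=F(M)\quad\text{for all }k.$$

Thus $Z(q)\le\psi(M)$, and (4) yields (3).

**Step 5: part (b).** Let $v=q_m\in(0,1/n)$ and $t=\sum_{k\ne m}q_k^2/(1-v)$. Then $t\le\max_kq_k<1$, and $t\ge x(v)$ by the Cauchy–Schwarz inequality. Apply Jensen's inequality to $\psi$ with weights $q_k/(1-v)$ for $k\neq m$, and then use (7):

$$Z(q)\ge v\,\psi(v)+(1-v)\,\psi(t)>\psi(v).$$

By (4), $\hat p_m(q)<q_m$.

**Step 6: part (c).** Vertices are fixed, so let $M=\max_kq_k\in[\frac12,1)$. We have

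$$F(\tfrac12)=\log(1+\gamma\log2)-\gamma\log2<0=F(0).$$

Concavity gives $F(M)\le F(0)$, and then $F(q_k)\ge\min\{F(0),F(M)\}=F(M)$ for all $k$. Again $Z(q)\le\psi(M)$, and (3) follows. ∎
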